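# Planted Gaussian Rounding for the Doubly Nonnegative Relaxation of the Minimum Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum cut problem, **MC**, asks for a partition of the $n$ nodes of a graph into sets of prescribed sizes, with as few edges as possible between the sets other than the last. Its doubly nonnegative, **DNN**, bound can be zero when the true value is positive. We study what a zero bound still guarantees. Our rounding schemes shift a Gaussian vector by randomly chosen vectors of the **DNN** solution.

For two sets of equal size and a separator of at most $\epsilon n$ nodes, with $\epsilon$ small and fixed and $n$ large, a zero bound yields two nonadjacent sets of $n^{1-O(\epsilon/\log(1/\epsilon))}$ nodes each. Examples show that the order $\epsilon/\log(1/\epsilon)$ is best possible. For $n/\chi$ sets of size one, with $\chi\ge2$ fixed, a zero bound yields an independent set of $n^{4/(\chi+3)-o(1)}$ nodes. The same holds for every vector $\chi$-colorable graph. For integers $\chi\ge6$ this improves the exponent $3/(\chi+1)$ of Karger, Motwani and Sudan and of Alon and Kahale. For vector colorings, we show that the constant 4 is optimal as $\chi\to\infty$, and we find the sharp first order term of the exponent as $\chi\to2$.

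**Key Words:** Doubly nonnegative relaxation, min-cut, vertex separator, gangster constraints, randomized rounding, independent set, vector coloring.

**AMS Subject Classification:** 05C69, 05C70, 68W25, 90C22, 90C27

## 1 Introduction

We analyze randomized rounding for the **DNN** relaxation of **MC**. Let $G=(\mathcal V,\mathcal E)$ be a graph on $n$ nodes, and let $m=(m_1,\dots,m_k)$ be positive integers with sum $n$. Among all partitions $S_1,\dots,S_k$ of $\mathcal V$ with $|S_j|=m_j$, we minimize the number of edges joining two different sets among $S_1,\dots,S_{k-1}$. The minimum is $\mathrm{cut}(m)$. Two choices of $m$ are of special interest. For $k=3$, the equation $\mathrm{cut}(m)=0$ says that $G$ has a *vertex separator* with the given sizes. For $m=(1,\dots,1,n-q)$, it says that $G$ has an *independent set* of size $q$.

Semidefinite bounds for **MC** are developed in [18, 19]. Li, Pong, Sun and Wolkowicz [15] add *gangster constraints* for the sets of size one, and solve the facially reduced **DNN** relaxation by a splitting method. They round with the leading column of the solution and with random combinations of its eigenvectors, without a worst case guarantee. On all eleven separator instances in [15, Table 4.7] their lower bound is zero. We ask how large a partition with an empty cut must exist when this happens.

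For independent sets, the threshold rounding of Karger, Motwani and Sudan [12] finds about $n^{3/(\chi+1)}$ independent nodes in a vector $\chi$-colorable graph, for integers $\chi\ge3$. Alon and Kahale [2] transfer this to graphs with an independent set of linear size. Halperin, Nathaniel and Zwick [10] treat real $\chi$ and improve the coloring bounds. Their exponents remain $(3+o(1))/\chi$ for large $\chi$, and $1-\Theta(\epsilon)$ for $\chi=2+\epsilon$. Further progress, e.g., [3], concerns $\chi=3$ and stronger relaxations. In the other direction, Feige, Langberg and Schechtman [7] construct bad examples from random points on a sphere.

For separators, the Cheeger inequalities in [11, 14, 17] round a related semidefinite program with a logarithmic loss, which Spalding-Jamieson [20] reduces to $\log n/\log\log n$. These inequalities give no information for general graphs when $m_3/n$ is a fixed constant and $n\to\infty$, which is our setting. Relaxations with triangle inequalities, as in [6], are not considered here.

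### 1.1 Main Contributions

In the following, $\epsilon$ and $\chi$ are fixed and $n\to\infty$. Limits in $\epsilon$ or $\chi$ are taken afterwards.

First, let $k=3$, $|m_1-m_2|\le1$ and $m_3\le\epsilon n$. From a **DNN** solution of value zero we find two disjoint sets with no edge between them, each of size
$$n^{1-(\frac12+o(1))\,\epsilon/\log(1/\epsilon)}\qquad(\epsilon\to0);$$
see Theorem 4.3. No rounding of the **DNN** relaxation can improve this by more than the constant $\frac12$; see Theorem 5.3.

Second, let $m=(1,\dots,1,n-q)$ with $q\ge n/\chi$ and $\chi\ge2$. From a solution of value zero, or from a vector $\chi$-coloring, we find an independent set of size $n^{4/(\chi+3)-o(1)}$; see Theorem 3.2 and Corollary 3.3. As a consequence, $\chi$-colorable graphs can be colored in randomized polynomial time with $O(n^{1-4/(\chi+3)+\eta})$ colors, for any fixed $\eta>0$. To our knowledge, the leading constant 3 for large $\chi$ had not been improved since [2, 12].

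Third, let $f(\chi)$ be the best exponent that can be guaranteed for independent sets in vector $\chi$-colorable graphs. Theorem 5.2 shows that
$$f(\chi)=\frac4\chi+O(\chi^{-2})\quad(\chi\to\infty),\qquad 1-f(2+\epsilon)=\Big(\frac12+o(1)\Big)\frac{\epsilon}{\log(1/\epsilon)}\quad(\epsilon\to0).$$
Thus the sphere graphs of [7] are asymptotically extremal at both ends of the range of $\chi$.

In matrix terms, our schemes add multiples of randomly chosen columns of a Gram matrix to a Gaussian combination of its eigenvectors. We call the result a *planted* Gaussian vector. Comparing planted and unplanted distributions is a standard device, e.g., [1]. The argument closest to ours is that of [20], which also uses shifted Gaussians and matchings, and gains a logarithm from a range of scales. Our *two* key steps are a reflection of the noise, Lemma 3.1, and a convexity inequality for coupled Gaussian observations, Lemma 4.1.

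#### 1.1.1 Outline

Section 2 extracts the vectors that we round. The two rounding schemes are analyzed in Sections 3 and 4. Section 5 contains the worst case instances. We close in Section 6 with the questions that remain open.

### 1.2 Preliminaries

Logarithms are natural. We write $\gamma$ for the standard Gaussian measure, and $z$ for a vector with law $\gamma$. The identity matrix is $I$ and the matrix of all ones is $E$. Running times count operations on real numbers.

Let $\alpha(G)$ be the independence number. Let $\beta(G)$ be the largest $s$ for which $G$ has two disjoint sets of $s$ nodes with no edge between them. For $\chi\ge2$, a *vector $\chi$-coloring* consists of unit vectors $x_i$ with $\langle x_i,x_j\rangle\le-1/(\chi-1)$ for all $ij\in\mathcal E$. Every $\chi$-colorable graph has one. We set
$$f(\chi):=\liminf_{n\to\infty}\ \min_G\frac{\log\alpha(G)}{\log n},$$
where $G$ ranges over the vector $\chi$-colorable graphs on $n$ nodes.

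We use four known facts.

**(F1)** ([9]) Let the random vector $w$ take at most $N$ values and be independent of $z$. Put $D(b):=\mathbb E\|w-\mathbb E[w\mid bw+z]\|^2$. The mutual information of $w$ and $bw+z$ has derivative $bD(b)$. Hence $\int_0^\infty bD(b)\,db\le\log N$.

**(F2)** ([16]) Measurable sets satisfy $\gamma(A)\gamma(B)\le\exp(-\mathrm{dist}(A,B)^2/4)$.

**(F3)** ([4]) Among subsets $A,B$ of a unit sphere with given measures, the measure of $\{(a,b)\in A\times B:\langle a,b\rangle\ge\rho\}$ is minimized by caps with opposite centers.

**(F4)** ([8, Theorem 1.4]) There is a constant $c_0>0$ with the following property. Let $l$ be an integer with $M/8\le l\le3M/8$. If two families of subsets of $\{1,\dots,M\}$ satisfy $|\mathcal F||\mathcal F'|>(4-c_0)^M$, then $|F\cap F'|=l$ for some $F\in\mathcal F$ and $F'\in\mathcal F'$.

## 2 Vector forms of the DNN relaxation

We write the matrix variable of [15, (2.61)] as the Gram matrix of vectors $y_0$ and $y_{ij}$, for $i\in\mathcal V$ and $1\le j\le k$. The relaxation becomes
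$$
\begin{array}{rll}
p^*_{\mathbf{DNN}}=\min&\displaystyle\sum_{ii'\in\mathcal E}\ \sum_{j,l<k,\ j\ne l}\langle y_{ij},y_{i'l}\rangle\\[2mm]
\text{s.t.}&\|y_0\|=1,\quad\sum_jy_{ij}=y_0,\quad\sum_iy_{ij}=m_jy_0\\
&\langle y_{ij},y_{il}\rangle=0&(j\ne l)\\
&\langle y_{ij},y_{i'j}\rangle=0&(i\ne i',\ m_j=1)\\
&\langle y_{ij},y_{i'l}\rangle\ge0.
\end{array}\tag{2.1}
$$
The linear relations express the facial reduction. The orthogonality relations are the gangster constraints; see [15, Theorem 2.11]. Together they give $\|y_{ij}\|^2=\langle y_{ij},y_0\rangle$, so all entries of the Gram matrix are at most one. A *zero solution* is a feasible point with objective value zero. Every term of its objective vanishes.

### 2.1 Two large sets

An *$\epsilon$-embedding* of $G$ consists of vectors $x_i$ and numbers $\sigma_i\ge0$ such that
$$1-\sigma_i\le\|x_i\|^2\le1,\quad\sum_i\sigma_i\le\epsilon n,\quad\Big\|\sum_ix_i\Big\|\le1,\quad\|x_i-x_{i'}\|^2\le\sigma_i+\sigma_{i'}\ \ (ii'\in\mathcal E).\tag{2.2}$$

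**Lemma 2.1.** *Let $k=3$, $|m_1-m_2|\le1$ and $m_3\le\epsilon n$. For a zero solution, $x_i:=y_{i1}-y_{i2}$ and $\sigma_i:=\|y_{i3}\|^2$ form an $\epsilon$-embedding.*

*Proof.* The constraints give $\|x_i\|^2=1-\sigma_i$, $\sum_i\sigma_i=m_3$ and $\sum_ix_i=(m_1-m_2)y_0$. On an edge $ii'$ the cross terms between the first two sets vanish. Therefore
$$\langle x_i,x_{i'}\rangle=\langle y_0-y_{i3},y_0-y_{i'3}\rangle\ge1-\sigma_i-\sigma_{i'},$$
where we use $\langle y_{i3},y_{i'3}\rangle\ge0$. The last condition in (2.2) follows. □

### 2.2 Sets of size one

The gangster constraints for singletons let us apply the reduction of Alon and Kahale [2].

**Lemma 2.2.** *Let $m=(1,\dots,1,n-q)$ with $q\ge n/\chi$, and let $\chi'>\chi\ge2$. A zero solution yields a vector $\chi'$-coloring of an induced subgraph on at least $(1/\chi-1/\chi')n$ nodes.*

*Proof.* Put $s_i:=\sum_{j<k}y_{ij}$ and $\zeta_i:=\|s_i\|^2\le1$. Then
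$$\langle s_i,y_0\rangle=\zeta_i,\qquad\sum_i\zeta_i\ge n/\chi,\qquad\langle s_i,s_{i'}\rangle=0\ \ (ii'\in\mathcal E).\tag{2.3}$$
In the last relation, the terms with $j\ne l$ appear in the objective, and those with $j=l$ are gangster entries.

Let $\lambda:=1/\chi'$, and keep the nodes with $\zeta_i\ge\lambda$. There are at least $n/\chi-\lambda n$ of them. For an edge $ii'$ between kept nodes, put $\bar\zeta:=(\zeta_i+\zeta_{i'})/2\ge\lambda$. Then
$$\langle s_i-\lambda y_0,s_{i'}-\lambda y_0\rangle=-\lambda(2\bar\zeta-\lambda),$$
$$\|s_i-\lambda y_0\|\,\|s_{i'}-\lambda y_0\|\le\bar\zeta(1-2\lambda)+\lambda^2\le(1-\lambda)(2\bar\zeta-\lambda).$$
The vectors $s_i-\lambda y_0$ have norm at least $\lambda$. After normalization, their inner products on edges are at most $-\lambda/(1-\lambda)=-1/(\chi'-1)$. □

## 3 Planted rounding for sets of size one

In this section the $x_i$ form a vector $\chi$-coloring. We put
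$$\rho:=\frac1{\chi-1},\qquad t_1:=\Big\lceil\frac{4\sqrt{\log n}}{\rho}\Big\rceil.$$

---

**Algorithm 3.1:** Planted threshold rounding

**Step 1.** Draw a uniform node $v$ and, independently, a Gaussian vector $z$.

**Step 2.** For $t=1,\dots,t_1$, put $g=tx_v+z$. Let $\mathcal I_t(g)$ be the set of isolated nodes in the subgraph induced by $U_t(g):=\{i:\langle g,x_i\rangle\ge t-2\}$.

**Step 3.** Return the largest of these independent sets.

---

### 3.1 Reflecting the noise

We measure the size of a cap through the even function
$$W_t(g):=e^{-t^2}\sum_i\big(e^{t\langle g,x_i\rangle}+e^{-t\langle g,x_i\rangle}\big).$$

**Lemma 3.1.** *If $v$ has a neighbor in $U_t(tx_v+z)$, then $\log W_t(tx_v-z)\ge2\rho t^2-2t$.*

*Proof.* For such a neighbor $u$,
$$-\langle tx_v-z,x_u\rangle=\langle tx_v+z,x_u\rangle-2t\langle x_v,x_u\rangle\ge t-2+2\rho t.$$
The corresponding term of $W_t(tx_v-z)$ gives the bound. □

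The vectors $tx_v+z$ and $tx_v-z$ have the same law. Informally, then, the planted node can only have a neighbor in its cap if the cap has about $e^{2\rho t^2}$ nodes or more. We increase $t$ until the cap falls just below this size.

### 3.2 The rounding guarantee

**Theorem 3.2.** *Fix $\chi\ge2$, and let $n$ be large. With probability at least $1/(4t_1)$, Algorithm 3.1 returns an independent set of size at least*
$$n^{4/(\chi+3)}\exp\big(-O(\chi\sqrt{\log n})\big).$$

*Proof.* Put
$$t_0:=\Big\lfloor\sqrt{\tfrac{2\log n}{1+4\rho}}\Big\rfloor\ge1,\qquad\lambda:=2\sqrt{\log n},\qquad M_t:=\max_\pm\ \log W_t(tx_v\pm z).$$
We proceed in three steps.

1\. *The cap is large at $t_0$.* We have $W_t=2ne^{-t^2/2}\Lambda_t$, where $\Lambda_t$ is the density with respect to $\gamma$ of $\pm(tx_v+z)$, taken with an independent fair sign. Since $\Lambda_t$ is even,
$$\Pr\big[\Lambda_t(tx_v+z)<\tfrac1{10}\big]=\int_{\{\Lambda_t<1/10\}}\Lambda_t\,d\gamma\le\tfrac1{10}.$$
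Also, $\log n-t_0^2/2\ge2\rho t_0^2$ and $\log5<2t_0$. So $M_{t_0}\ge2\rho t_0^2-2t_0$ with probability at least $0.9$. Together with Gaussian tail bounds, this shows that the event
$$\Omega:=\Big\{M_{t_0}\ge2\rho t_0^2-2t_0,\ \ |\langle z,x_v\rangle|\le2,\ \ \max_i|\langle z,x_i\rangle|\le\lambda\Big\}$$
has probability at least $0.9-0.05-2/n\ge3/4$.

2\. *A stopping time.* The exponents in $W_t(tx_v\pm z)$ have the form
$$\pm t\langle z,x_i\rangle+t^2(\pm\langle x_v,x_i\rangle-1).$$
On $\Omega$ each is at most $t\lambda$, and each changes by at most $\lambda+4t$ between $t-1$ and $t$. In particular,
$$M_{t_1}\le\log(2n)+t_1\lambda<2\rho t_1^2-2t_1.$$
So on $\Omega$ there is a first integer $t^*\in(t_0,t_1]$ with $M_{t^*}<2\rho(t^*)^2-2t^*$. By minimality, $M_{t^*-1}\ge2\rho t_0^2-2t_1$. Therefore
$$M_{t^*}\ge\ell:=2\rho t_0^2-\lambda-6t_1.$$
The node $v$ lies in $U_{t^*}(t^*x_v+z)$, and by Lemma 3.1 it is isolated there.

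Both $\Omega$ and $t^*$ are invariant under $z\mapsto-z$, which exchanges the two terms defining $M_{t^*}$. Hence, with probability at least $3/8$, the event $\Omega$ occurs and the maximum is attained with the plus sign. It follows that there is a fixed $t\le t_1$ for which, with $g=tx_v+z$,
$$\Pr\big[v\in\mathcal I_t(g),\ \ \langle g,x_v\rangle\le t+2,\ \ W_t(g)\ge e^\ell\big]\ge\frac3{8t_1}.\tag{3.1}$$

3\. *Counting the isolated nodes.* Given $v=i$, the density of $g$ with respect to $\gamma$ is $e^{t\langle g,x_i\rangle-t^2/2}$. On the event in (3.1), this is at most $e^{t^2/2+2t}$. We sum over $i$ and apply Markov's inequality with $\int W_t\,d\gamma=2ne^{-t^2/2}$. The probability that the event in (3.1) occurs and $|\mathcal I_t(g)|\le N$ is then at most
$$\frac Nn\,e^{t^2/2+2t}\,\gamma\{W_t\ge e^\ell\}\le2Ne^{2t-\ell}.$$
For $N:=e^{\ell-2t_1}/(16t_1)$, this is at most $1/(8t_1)$. Hence $|\mathcal I_t(g)|>N$ with probability at least $1/(4t_1)$. Finally,
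$$\log N\ge\frac{4\rho}{1+4\rho}\log n-O(\chi\sqrt{\log n}),\qquad\frac{4\rho}{1+4\rho}=\frac4{\chi+3}.\qquad\square$$

**Corollary 3.3.** *Fix $\chi\ge2$ and $\eta>0$. For large $n$, each of the following can be found in randomized polynomial time.*

1. *An independent set of size $n^{4/(\chi+3)-\eta}$, given a zero solution for $m=(1,\dots,1,n-q)$ with $q\ge n/\chi$.*
2. *An independent set of that size, given only that $\alpha(G)\ge n/\chi$.*
3. *A proper coloring with $O(n^{1-4/(\chi+3)+\eta})$ colors, given that $G$ is vector $\chi$-colorable.*

*Proof.* Item 1: Apply Lemma 2.2 with $\chi'$ close to $\chi$, and repeat Algorithm 3.1.

Item 2: The semidefinite system (2.3) is feasible, and can be solved to any inverse polynomial accuracy in polynomial time. The vectors normalized in Lemma 2.2 have norms bounded below, so the errors change $\chi'$ by $o(1)$.

Item 3: Compute a vector $\chi'$-coloring as in [12], and repeatedly remove an independent set. Halving the number of remaining nodes from $n'$ takes $(n')^{1-4/(\chi'+3)+o(1)}$ colors. We sum over the halvings. □

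## 4 Planted rounding for vertex separators

Now the edges are short, and we remove a matching between two opposite caps. If almost nothing remains, the matching couples two Gaussian observations. We first show that such a coupling requires many nodes.

### 4.1 An entropy bound

**Lemma 4.1.** *There are absolute constants $C,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Put*
$$\theta:=\sqrt{2\epsilon+4\epsilon^2},\qquad\phi(\epsilon):=\Big(\frac12+C\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\Big)\frac\epsilon{\log(1/\epsilon)}.$$
*Let $\mu$ be a probability measure on at most $2n$ points. Let $(w,z)$ and $(w',z')$ be defined on one probability space, each with law $\mu\otimes\gamma$. Suppose that $z'=z+th$, with $t>0$ and*
$$\|h\|\le4,\qquad\mathbb E\langle w,h\rangle\ge2-3\theta,\qquad\mathbb E\|w-w'\|^2\le\theta^2.$$
*Then $t^2<2\phi(\epsilon)\log(2n)$.*

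*Proof.* Fix $b>0$, and put $y:=bw+z$ and $y':=bw'+z'$. The function
$$\Psi(\xi):=\log\int e^{b\langle\xi,x\rangle-b^2\|x\|^2/2}\,d\mu(x)$$
is convex, and $\nabla\Psi(y)=b\hat w$, where $\hat w:=\mathbb E[w\mid y]$. Since $y$ and $y'$ have the same law,
$$0=\mathbb E\Psi(y')-\mathbb E\Psi(y)\ge b\,\mathbb E\langle\hat w,y'-y\rangle.$$
That is,
$$t\,\mathbb E\langle\hat w,h\rangle\le b\,\mathbb E\langle\hat w,w-w'\rangle.\tag{4.1}$$
Let $D(b):=\mathbb E\|w-\hat w\|^2$. As $w$ and $w'$ have the same law, $\mathbb E\langle w,w-w'\rangle\le\theta^2/2$. We replace $\hat w$ by $w$ on both sides of (4.1), and bound the errors by the Cauchy–Schwarz inequality. This gives
$$t\big(2-3\theta-4\sqrt{D(b)}\big)\le b\big(\theta^2/2+\theta\sqrt{D(b)}\big).\tag{4.2}$$

Put $K:=\log(1/\theta)$, and consider $Kt/\theta\le b\le t/(K\theta^2)$. In this range, $4t\le4b\theta/K$ and $b\theta^2\le t/K$. So (4.2) yields
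$$b\sqrt{D(b)}\ge\frac t\theta\cdot\frac{2-3\theta-1/(2K)}{1+4/K}=\frac{2t}\theta\big(1-O(1/K)\big).$$
We integrate $bD(b)$ over this range and use (F1):
$$\log(2n)\ge\frac{4t^2}{\theta^2}\big(1-O(1/K)\big)(K-2\log K).$$
The result follows, since $\theta^2=2\epsilon(1+2\epsilon)$ and $K=\frac12\log(1/\epsilon)-O(1)$. □

We also need to know that a set which often contains the planted node is large.

**Lemma 4.2.** *Let $\|x_i\|\le1$ for all $i$. Let $v$ be uniform and independent of $z$, and put $y=tx_v+z$ with $t>0$. For any measurable map $y\mapsto A(y)\subseteq\mathcal V$ and any $a,N>0$,*
$$\Pr\big[v\in A(y),\ |A(y)|\le N\big]\le e^{-a^2/2}+\frac Nn\,e^{t^2/2+at}.$$

*Proof.* The event $\langle z,x_v\rangle>a$ has probability at most $e^{-a^2/2}$. Outside it, the density of $y$ with respect to $\gamma$, given $v=i$, is $e^{t\langle z,x_i\rangle+t^2\|x_i\|^2/2}\le e^{at+t^2/2}$. We sum over the at most $N$ nodes $i\in A(y)$ and integrate. □

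### 4.2 The rounding guarantee

Let an $\epsilon$-embedding be given, and put $t:=\sqrt{2\phi(\epsilon)\log(2n)}$.

---

**Algorithm 4.1:** Planted rounding with a matching

**Step 1.** Draw uniform nodes $v,v'$ and a Gaussian vector $z$, all independent. Put $g=z+t(x_v-x_{v'})$.

**Step 2.** Compute the conditional laws $\nu^+$ of $v$ and $\nu^-$ of $v'$ given $g$. They are the marginals of the distribution on pairs $(i,j)$ proportional to
$$\exp\big(t\langle g,x_i-x_j\rangle-t^2\|x_i-x_j\|^2/2\big).$$
Initialize $r^\pm=\nu^\pm$.

**Step 3.** In a fixed order, go through all ordered pairs $(i,j)$ with $i=j$ or $ij\in\mathcal E$. Subtract $\pi_{ij}:=\min\{r_i^+,r_j^-\}$ from both $r_i^+$ and $r_j^-$.

**Step 4.** Return the supports $S_1$ of $r^+$ and $S_2$ of $r^-$.

---

By Step 3, the sets $S_1,S_2$ are disjoint and no edge joins them.

**Theorem 4.3.** *Fix a sufficiently small $\epsilon>0$, and let $n$ be large. Given an $\epsilon$-embedding, with probability at least $\epsilon^2/2$ Algorithm 4.1 returns sets with*
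$$\min\{|S_1|,|S_2|\}\ge n^{1-\phi(\epsilon)}\exp\big(-O_\epsilon(\sqrt{\log n})\big).$$
*In particular, this applies to any zero solution with $k=3$, $|m_1-m_2|\le1$ and $m_3\le\epsilon n$.*

*Proof.* At termination, $r^+$ and $r^-$ have the same total mass $\delta(g)$. We claim that $\mathbb E\delta(g)>\epsilon^2$.

Suppose not. Given $g$, draw a new pair $(v,u)$ from $\pi+r^+(r^-)^T/\delta(g)$, omitting the second term if $\delta(g)=0$. Its marginals are $\nu^+$ and $\nu^-$. Extend $v$ to a pair $(v,v')$, and $u$ to a pair $(u',u)$, so that each pair has the distribution in Step 2. Put
$$z:=g-t(x_v-x_{v'}),\qquad z':=g-t(x_{u'}-x_u).$$
Then each of $(v,v',z)$ and $(u',u,z')$ consists of two uniform nodes and a Gaussian vector, all three independent. Moreover, $z'=z+th$ with
$$h=x_v+x_u-x_{v'}-x_{u'}.$$

Take $w=x_v$ and $w'=x_u$. The nodes $v,u$ are equal or adjacent, except with probability at most $\epsilon^2$. By (2.2),
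$$\mathbb E\|w-w'\|^2\le\mathbb E(\sigma_v+\sigma_u)+4\epsilon^2\le\theta^2.$$
By independence and (2.2), both $\mathbb E\langle x_v,x_{v'}\rangle$ and $\mathbb E\langle x_u,x_{u'}\rangle$ are at most $n^{-2}$. Hence $\mathbb E\langle x_v,x_{u'}\rangle\le\theta+n^{-2}$, and
$$\mathbb E\langle w,h\rangle\ge2(1-\epsilon)-\theta^2/2-\theta-2n^{-2}\ge2-3\theta.$$
Lemma 4.1 now contradicts the choice of $t$. This proves the claim.

We return to the variables of Step 1. Put
$$a:=\sqrt{2\log(8/\epsilon^2)},\qquad N:=\frac{\epsilon^2}8\,n\,e^{-t^2/2-at}.$$
We have $\delta(g)\le\nu^+(S_1)$. Applying Lemma 4.2 conditionally on $v'$ gives
$$\mathbb E\big[\delta(g)\mathbf 1_{|S_1|\le N}\big]\le\Pr\big[v\in S_1,\ |S_1|\le N\big]\le\epsilon^2/4.$$
The same bound holds for $S_2$, by conditioning on $v$ and considering $-g$. Since $\delta(g)\le1$, both sets have more than $N$ nodes with probability at least $\epsilon^2/2$. The last assertion follows from Lemma 2.1. □

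The same argument applies to nearly bipartite vector colorings.

**Theorem 4.4.** *Fix a sufficiently small $\epsilon>0$. Given a vector $(2+\epsilon)$-coloring, an independent set of size $n^{1-\phi(\epsilon)}\exp(-O_\epsilon(\sqrt{\log n}))$ can be found in randomized polynomial time.*

*Proof.* Put $g=z+tx_v$, and initialize $r$ as the conditional law $\nu$ of $v$ given $g$. For each edge $ij$ in turn, subtract $\pi_{ij}=\pi_{ji}:=\min\{r_i,r_j\}$ from $r_i$ and $r_j$. The support of the final vector $r$ is independent. Let $\delta(g)$ be the mass of $r$.

Suppose that $\mathbb E\delta(g)\le\epsilon^2$. Given $g$, draw $(v,u)$ from $\pi+rr^T/\delta(g)$, whose marginals both equal $\nu$. Let $\varsigma$ be an independent fair sign, and put
$$w=\varsigma x_v,\qquad w'=-\varsigma x_u,\qquad z=\varsigma(g-tx_v),\qquad z'=\varsigma(g-tx_u).$$
Both $(w,z)$ and $(w',z')$ have law $\mu\otimes\gamma$, where $\mu$ is uniform on the $2n$ vectors $\pm x_i$. Here $h=w+w'$. On edges, $\|x_i+x_j\|^2\le2\epsilon$. Thus $\mathbb E\|w-w'\|^2\le\theta^2$ and $\mathbb E\langle w,h\rangle\ge2-\theta^2/2$, contradicting Lemma 4.1.

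So $\mathbb E\delta(g)>\epsilon^2$, and Lemma 4.2 completes the proof as before. □

## 5 Worst case instances

### 5.1 Random points on a sphere

We use the construction of [7], and keep track of the exponent for all parameters. The sampling step follows the method of Kleitman and Winston [13].

**Proposition 5.1.** *Let $0<\rho<1$ and $0<s<(1-\rho)/2$. Put*
$$c:=\frac{\rho+s}{1-s},\qquad F(\rho,s):=\frac{\log(1-c^2)}{\log(1-c^2)+\log(1-s)}.$$
*For infinitely many $n$ there are $2n$ distinct unit vectors $\pm x_1,\dots,\pm x_n$ with the following property. If two subsets $A,B$ of them satisfy $\langle a,b\rangle<\rho$ on $A\times B$, then $\min\{|A|,|B|\}\le n^{F(\rho,s)+o(1)}$.*

*Proof.* Let $\mu$ be the uniform measure on the unit sphere of $\mathbb R^d$, with $d\to\infty$. The cap on which the first coordinate is at least $\sqrt s$ has measure $p=(1-s)^{d/2}e^{o(d)}$.

Take independent uniform points $a,b$ in this cap and in its opposite. Their first coordinates tend to $\pm\sqrt s$ in probability. Their remaining parts have independent uniform directions, and $\langle a,b\rangle\ge\rho$ holds when these directions have inner product at least $c+o(1)$. This has probability at least $q=(1-c^2)^{d/2}e^{-o(d)}$. By (F3), for any two sets of measure $p$, at least a fraction $q$ of the pairs satisfy $\langle a,b\rangle\ge\rho$.

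Put $N(a):=\{b:\langle a,b\rangle\ge\rho\}$. For a set $C$ with $\mu(C)\ge p$, let
$$L(C):=\{a:\mu(N(a)\cap C)<q\mu(C)\}.$$
Then $\mu(L(C))<p$. Otherwise, take a subset $A_0\subseteq L(C)$ of measure $p$, and a subset of $C$ of measure $p$ on which $b\mapsto\mu(N(b)\cap A_0)$ is smallest. These two sets contradict the previous paragraph.

Draw $n:=\lceil1/(pq)\rceil$ independent points $x_i$ from $\mu$, and let $A,B$ be as in the statement. Start with $C$ equal to the whole sphere. While $\mu(C)\ge p$ and some $a\in A$ lies outside $L(C)$, replace $C$ by $C\setminus N(a)$. We always have $B\subseteq C$. Each step multiplies $\mu(C)$ by at most $1-q$, so there are at most $r:=\lfloor q^{-1}\log(1/p)\rfloor+1$ steps.

At the end, let $D=C$ if $\mu(C)<p$, and $D=L(C)$ otherwise. Then $\mu(D)<p$, and $D$ contains $A$ or $B$. Moreover, $D$ is determined by the at most $r$ signed sample points that were used.

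There are at most $(2n+1)^r$ choices of signed indices. Fix one and condition on its points. The number of other indices $i$ with $x_i\in D\cup(-D)$ is binomial with mean at most $2pn$. It exceeds $M\ge12pn$ with probability at most $2^{-M}$. Take
$$M:=12pn+(r+1)\log_2(2n+1).$$
With positive probability, every such $D$ contains at most $2(M+r)=e^{o(d)}/q=n^{F(\rho,s)+o(1)}$ of the signed points. □

**Theorem 5.2.** *The following hold.*

1. *$f(\chi)\ge4/(\chi+3)$ for all $\chi\ge2$, and $f(\chi)=4/\chi+O(\chi^{-2})$ as $\chi\to\infty$.*
2. *$1-f(2+\epsilon)=(\frac12+o(1))\,\epsilon/\log(1/\epsilon)$ as $\epsilon\to0$.*
3. *For each small $\epsilon$, there are arbitrarily large graphs with an $\epsilon$-embedding and with $\beta(G)\le n^{1-(1/2-o(1))\epsilon/\log(1/\epsilon)}$, where $o(1)$ refers to $\epsilon\to0$.*

*Proof.* The lower bounds on $f$ are Theorems 3.2 and 4.4. For the upper bounds, let $\rho=1/(\chi-1)$, and join $i$ and $j$ when $\langle x_i,x_j\rangle\le-\rho$. For an independent set, let $A$ consist of its vectors and let $B=-A$. Proposition 5.1 gives $f(\chi)\le F(\rho,s)$.

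Item 1: For small $\rho$, take $s=\rho$. Then $c=2\rho/(1-\rho)$ and $F=4\rho+O(\rho^2)$.

Item 2: Here $1-\rho=(1+o(1))\epsilon$. Put $K=\log(1/\epsilon)$ and $s=\frac12(1-\rho)(1-1/K)$. Then $1-c=(1+o(1))\epsilon/K$, and so $1-F=(1+o(1))\epsilon/(2K)$.

Item 3: Take $\rho=1-\epsilon$, and join two of the $2n$ signed points when their inner product is at least $\rho$. With $\sigma_i=\epsilon$, these points form an $\epsilon$-embedding. Choose $s$ as in Item 2. □

Table 5.1: Bounds on $f(\chi)$. The upper bounds use $s=0.1,\ 0.075,\ 0.045,\ 0.01$, respectively.

| $\chi$ | lower, [12] | lower, Theorem 3.2 | upper, Proposition 5.1 |
|---|---|---|---|
| 6 | 0.428 | 0.444 | 0.528 |
| 11 | 0.250 | 0.285 | 0.319 |
| 21 | 0.136 | 0.166 | 0.178 |
| 101 | 0.0294 | 0.0384 | 0.0391 |

### 5.2 Instances for the full DNN relaxation

The graphs in Theorem 5.2, Item 3, need not have a zero solution, because (2.1) requires exact zeros on the edges and nonnegativity everywhere else. We therefore build graphs whose edges all have the same length. Forbidden intersections and polynomial kernels are used for a similar purpose in [5].

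**Theorem 5.3.** *There is an absolute constant $c_1>0$ with the following property. For every sufficiently small $\epsilon>0$, there are arbitrarily large graphs $G$ and sizes $m_1=m_2$, $m_3\le\epsilon n$, such that*
$$p^*_{\mathbf{DNN}}=0\qquad\text{and}\qquad\beta(G)\le n^{1-c_1\epsilon/\log(1/\epsilon)}.$$

*Proof.* Put $L:=\lceil17/\sqrt\epsilon\rceil$, and let $d\to\infty$ through multiples of $L$. Let $\mathcal X$ be the set of words in $\{0,\dots,L-1\}^d$ that use every letter $d/L$ times. Let $\mathcal W$ be the set of vectors in $\{0,1\}^{8d}$ with $4d$ ones. The node set is $\mathcal X\times\mathcal W$. Two nodes are adjacent when their squared Euclidean distance is exactly $6d$.

1\. *Large sets are adjacent.* Put $\delta:=e^{-d/(4L^2)}$, and let $A,B$ have at least $2\delta n$ nodes each. Let $A'$ be the set of words $x\in\mathcal X$ whose fiber $\{w:(x,w)\in A\}$ has at least $\delta|\mathcal W|$ elements. Define $B'$ similarly. Then $|A'|,|B'|\ge\delta|\mathcal X|$. Since $|\mathcal X|\ge L^d/(d+1)^L$, both sets have more than $\delta^2L^d$ elements for large $d$.

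Let $\Phi$ be the normal distribution function. Applied coordinatewise, $\xi\mapsto\lfloor L\Phi(\xi)\rfloor$ maps $\gamma$ to the uniform measure on all $L^d$ words. By (F2), the preimages of $A'$ and $B'$ are at distance less than $2\sqrt d/L$. Hence there are $x\in A'$ and $x'\in B'$ with
$$\|x-x'\|\le\frac L{\sqrt{2\pi}}\cdot\frac{2\sqrt d}L+\sqrt d<2\sqrt d.$$
These integer vectors have equal norms, so $\|x-x'\|^2$ is even. Thus $l:=d+\|x-x'\|^2/2$ is an integer in $[d,3d]$.

The product of the sizes of the two fibers is at least $\delta^24^{8d}/(8d+1)^2$. For small $\epsilon$ and large $d$, this exceeds $(4-c_0)^{8d}$. By (F4), the fibers contain $w,w'$ with $\langle w,w'\rangle=l$. Then
$$\|w-w'\|^2=8d-2l=6d-\|x-x'\|^2,$$
so $(x,w)\in A$ and $(x',w')\in B$ are adjacent.

Therefore $\beta(G)<2\delta n$. Since $\log n\le d(\log L+8\log2)$, this gives the stated bound on $\beta(G)$.

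2\. *Two positive semidefinite matrices.* After centering, all nodes have squared norm $d(L^2+23)/12$, and the node set is symmetric about the origin. Let $T$ be the Gram matrix of the normalized centered nodes, and let $P$ be the permutation matrix of the antipodal map. The rows of $T$ sum to zero. On edges,
$$T_{ii'}=\rho:=1-\frac{36}{L^2+23}\ge1-\frac\epsilon8.$$

Let $r$ be the least even integer with $r\ge3/\epsilon$. Then $r\le4/\epsilon$, and so $\rho^r\ge1/2$. Let $K$ be the entrywise $r$-th power of $T$. It is nonnegative and positive semidefinite. Coordinate permutations act transitively on the nodes, so all rows of $K$ have the same sum, say $\kappa n$. The covariance matrix $\Gamma$ of the normalized nodes has trace one, and each of its nonzero eigenvalues has multiplicity at least $d-1$. Hence
$$\kappa\le n^{-2}\sum_{i,i'}T_{ii'}^2=\operatorname{trace}\Gamma^2\le\frac1{d-1}.$$

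The number $n$ is even. Let $m_3$ be the largest even integer not exceeding $\epsilon n$, and put $\hat\epsilon:=m_3/n$ and $m_1=m_2:=(n-m_3)/2$. Define $a,a',b,b'$ by the linear equations
$$
\begin{gathered}
a=br\rho^{r-1},\qquad a+a'=1-\hat\epsilon,\qquad b(1-\kappa)+b'(1-2/n)=\hat\epsilon(1-\hat\epsilon),\\
(1-\hat\epsilon)^2-b\kappa-2b'/n=b(r-1)\rho^r.
\end{gathered}\tag{5.1}
$$
For large $d$ they have a unique solution, and as $d\to\infty$,
$$b\to\frac{(1-\epsilon)^2}{(r-1)\rho^r}<\epsilon(1-\epsilon),\qquad a\to\frac{(1-\epsilon)^2}{(1-1/r)\rho}<1-\epsilon.$$
Here we use $r-1>2/\epsilon$ and $(1-1/r)\rho\ge1-\epsilon/3-\epsilon/8$. So all four numbers are positive and bounded for large $d$. It follows that
$$\Sigma:=b(K-\kappa E)+b'\big(I+P-\tfrac2nE\big),\qquad\Xi:=aT+a'(I-P)$$
are positive semidefinite with zero row sums. Their diagonal entries are $\hat\epsilon(1-\hat\epsilon)$ and $1-\hat\epsilon$, respectively.

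3\. *The zero solution.* In three mutually orthogonal subspaces, choose a unit vector $y_0$, vectors $s_i$ with Gram matrix $\Sigma$, and vectors $\xi_i$ with Gram matrix $\Xi$. Put
$$y_{i1},\,y_{i2}:=\tfrac12\big((1-\hat\epsilon)y_0-s_i\pm\xi_i\big),\qquad y_{i3}:=\hat\epsilon y_0+s_i.$$
The linear relations in (2.1) hold, since $\sum_is_i=\sum_i\xi_i=0$. For $j=1,2$ and large $d$,
$$2\langle y_{ij},y_{i'3}\rangle=\hat\epsilon(1-\hat\epsilon)-\Sigma_{ii'}\ge0,\qquad\langle y_{i3},y_{i'3}\rangle\ge\hat\epsilon^2-b\kappa-2b'/n>0,$$
and the first expression vanishes for $i=i'$.

The remaining inner products are
$$4\langle y_{i1},y_{i'2}\rangle=(1-\hat\epsilon)^2+\Sigma_{ii'}-\Xi_{ii'},\qquad4\langle y_{ij},y_{i'j}\rangle=(1-\hat\epsilon)^2+\Sigma_{ii'}+\Xi_{ii'}.\tag{5.2}$$
If $i'$ is $i$ or its antipode, each of these equals $0$ or $2(1-\hat\epsilon)$, and the first is $0$ for $i'=i$. For all other pairs, (5.1) turns the two expressions in (5.2) into
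$$b\big[T_{ii'}^r\mp r\rho^{r-1}T_{ii'}+(r-1)\rho^r\big].$$
The bracket is the excess of the convex function $\tau\mapsto\tau^r$ over its tangent at $\pm\rho$. So both expressions are nonnegative, and the first vanishes on every edge. Thus the vectors form a zero solution. □

## 6 Conclusion

We have analyzed two planted Gaussian rounding schemes for the **DNN** relaxation of **MC**. For balanced separators of small fixed relative size $\epsilon$, the worst case loss from a zero bound is $n^{\Theta(\epsilon/\log(1/\epsilon))}$. For sets of size one, the rounding attains the exponent $4/(\chi+3)$. For vector colorings, the leading constants are optimal as $\chi\to\infty$ and as $\chi\to2$.

Three questions remain open. The constant $\frac12$ is optimal for $\epsilon$-embeddings, but for the full **DNN** relaxation we have determined only the order of the exponent. Likewise, we do not know whether the additional **DNN** constraints allow an improvement of the constant 4. Finally, we have not determined $f(\chi)$ at any fixed $\chi>2$, and we do not improve the known exponents at $\chi=3,4,5$.
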